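\documentclass[a4paper,12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cay}{\mathfrak{c}}
\newcommand{\eps}{\varepsilon_N}

\title{Asymptotic freeness over the diagonal in Kolmogorov distance for arbitrary independent permutation invariant random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
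Let $A$ and $B$ be independent Hermitian random matrices of size $N$, one of which is permutation invariant. With no other assumption, we show that with probability at least $1-e^{-N}$ the spectral distributions of $A+B$ and of the free sum of $A$ and $B$ over the diagonal are within $C\log\log N/\log N$ in Kolmogorov distance, where $C$ is an absolute constant. The bound holds simultaneously for all diagonal perturbations and diagonal rescalings of the matrices, and in this uniform form it is optimal up to the factor $\log\log N$. We obtain a corresponding bound for the diagonal-valued Cauchy transform on the whole upper half-plane, an extension to self-adjoint polynomials, and an approximate min-max formula for the rank of $AUB$, where $A,B$ are any complex matrices and $U$ is a uniform permutation matrix.
\end{abstract}

\tableofcontents

\section{Introduction}

How much of the spectrum of $A+B$ can be predicted when the two matrices are put in a random relative position? If this position is given by a Haar unitary matrix, the prediction is Voiculescu's free convolution \cite{Voi}. Under boundedness and regularity assumptions, its accuracy is known down to small spectral scales by the work of Kargin \cite{Kar} and of Bao, Erd\H{o}s and Schnelli \cite{BES}.

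A uniform permutation carries much less randomness, and freeness then fails in general. Male \cite{Male} described the limit by traffic independence. Au, C\'ebron, Dahlqvist, Gabriel and Male \cite{ACDGM} proved that independent permutation invariant matrices are asymptotically free over the diagonal, provided that their operator norms, or certain sums indexed by graphs, are suitably bounded. The prediction is thus the free sum $a+b$ with amalgamation over the diagonal, which can be computed from one realization of $A$ and $B$ by the algorithm of \cite{BMS}. The simulations in \cite{ACDGM} suggest that it remains accurate very close to the real axis. Imbert \cite{Imb} gave rates for the diagonal-valued Cauchy transform $G_{A+B}$, that is, the diagonal of the resolvent. The mean square bound in \cite{Imb} is at best $N^{-c/\log\log N}$ under growth conditions on the moments, and $N^{-c}$ for sparse bounded matrices. Both bounds come from a series expansion and require the spectral parameter to be large.

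In this article we remove all assumptions on the size and on the moments of the matrices, and we reach the real axis. Let $A$ and $B$ be independent and Hermitian, one of them being permutation invariant. Theorem \ref{thm:sum} implies that, with probability at least $1-e^{-N}$,
\begin{equation}\label{eq:intro}
\sup_{x\in\mathbb R}\big|\mu_{A+B}((-\infty,x])-\mu_{a+b}((-\infty,x])\big|\le C\,\frac{\log\log N}{\log N},
\end{equation}
where $\mu$ denotes the spectral distribution, and that for all $z$ with $\Im z>0$,
\[
\frac1N\|G_{A+B}(z)-G_{a+b}(z)\|_F^2\le \frac{C}{(\Im z)^2}\,\frac{\log\log N}{\log N}.
\]
The constant $C$ is absolute. On the same event, the same bounds hold for $D+g_1^*Ag_1+g_2^*Bg_2$ for all diagonal matrices $D=D^*$, $g_1$, $g_2$, which may therefore be chosen after looking at $A$ and $B$. Theorem \ref{thm:poly} extends \eqref{eq:intro} to self-adjoint polynomials in independent permutation invariant families.

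The Kolmogorov distance is invariant under dilations and it detects multiplicities. For this reason \eqref{eq:intro} does not follow from a comparison of moments, even for bounded matrices, whose eigenvalues may cluster on arbitrarily small scales. It also has purely algebraic consequences. Corollary \ref{cor:rank} determines the rank of $AUB$ up to $o(N)$, for arbitrary complex matrices $A,B$ and a uniform permutation matrix $U$.

Our rate is logarithmic. Under the assumptions of \cite{Imb} and at a fixed large spectral parameter, the bounds of \cite{Imb} are smaller than ours. However, Proposition \ref{prop:lower} shows that no rate better than $1/\log N$ can hold uniformly in $D,g_1,g_2$. We do not know whether \eqref{eq:intro} alone holds at a polynomial rate.

The earlier results known to us that approach or reach the real axis concern structured models. Huang and Xu \cite{HX} proved a local law for random lifts of a fixed graph, which is much more precise than ours away from singular energies. L\"uck's approximation theorem \cite{Luck} and its extension to complex coefficients \cite{Jai} give the convergence of multiplicities for a fixed matrix over a group algebra. Coja-Oghlan, Erg\"ur, Gao, Hetterich and Rolvien \cite{CEGHR} computed the rank of sparse random matrices with prescribed degrees over any field. Our matrices may instead be sparse, dense or neither, and may depend on $N$ in any way.

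\paragraph{Organization of the paper}
Section 2 contains the definitions, the results and an outline of the argument. In Section 3 we express both the matrix sum and the free sum in terms of contractions. Section 4 studies the action of diagonal matrices on these contractions. The theorems are proved in Section 5, and the appendix contains an elementary estimate.

\section{Statement of the main theorems}

\subsection{The free model over the diagonal}

Fix integers $k\ge2$ and $d\ge1$. For $N\ge3$ we write $[N]=\{1,\dots,N\}$ and
\[
\eps:=\frac{\log\log N}{\log N}.
\]
Let $\M$ be the algebra of $N\times N$ matrices whose entries are complex $d\times d$ blocks, $\D$ the subalgebra of block diagonal matrices, and $\Delta:\M\to\D$ the map that erases the other blocks. The main case is $d=1$; larger blocks are needed for polynomials. For $\pi\in\mathfrak S_N$ we set $A^\pi(i,j)=A(\pi(i),\pi(j))$. A random matrix, or a family of random matrices, is \emph{permutation invariant} if its law is unchanged by each map $A\mapsto A^\pi$. The operator, Frobenius and trace norms are denoted by $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

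Let $V=[k]\times[N]$, and let $(\mathcal L,\tau)$ be the von Neumann algebra of the free group on generators $(u_p)_{p\in V}$, with its canonical trace. On matrices over $\mathcal L$ we let $\tau$ act entrywise, and we write $\Tr$ for $\Tr\circ\,\tau$. For $\ell\in[k]$, the unitary $u_\ell=\operatorname{diag}(u_{(\ell,i)}1_d)_{i\in[N]}$ commutes with $\D$. To a matrix $A$ of the $\ell$-th family we associate
\[
a:=u_\ell Au_\ell^*.
\]
Each family keeps its $\D$-valued distribution, and the $k$ families become free over $\D$ for the conditional expectation $\Delta\circ\tau$. Indeed, the entries of an alternating product of elements $u_\ell Mu_\ell^*$ with $\Delta M=0$ are combinations of nonempty reduced words. Freeness determines the joint distribution, so for $k=2$ and $d=1$ the sum $a+b$ has the same $\D$-valued distribution as the free sum of \cite{ACDGM,Imb}.

For a self-adjoint $x$ in $\M$ or in $\M\otimes\mathcal L$, the spectral distribution and the diagonal-valued Cauchy transform are defined by
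\[
\int f\,\mathrm d\mu_x=\frac1{dN}\Tr f(x),\qquad G_x(Z)=\Delta\circ\tau\big((Z-x)^{-1}\big)\quad(Z\in\D,\ \Im Z>0).
\]
The Kolmogorov distance $d_K$ is the supremum distance between distribution functions.

\subsection{Main theorems and sketch of the proof}

\begin{theorem}\label{thm:sum}
Let $A_1,\dots,A_k$ be independent Hermitian random matrices in $\M$, all but at most one of which are permutation invariant. There is a constant $C$, depending only on $k$ and $d$, such that the following holds with probability at least $1-e^{-N}$. For all $g_1,\dots,g_k\in\D$ and all $D=D^*\in\D$, the operators
\[
H=D+\sum_{\ell=1}^kg_\ell^*A_\ell g_\ell,\qquad h=D+\sum_{\ell=1}^kg_\ell^*a_\ell g_\ell
\]
satisfy
\begin{equation}\label{eq:kol}
d_K(\mu_H,\mu_h)\le C\eps
\end{equation}
and, for every $Z\in\D$ with $\eta:=\Im Z>0$,
\begin{equation}\label{eq:cauchy}
\frac1N\big\|\eta^{1/2}\big(G_H(Z)-G_h(Z)\big)\eta^{1/2}\big\|_1\le C\eps .
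\end{equation}
\end{theorem}

The matrix in \eqref{eq:cauchy} has operator norm at most $2$, which gives the Frobenius bound of the introduction. In the next three statements, $d=1$.

\begin{theorem}\label{thm:poly}
Let $\mathbf A_1,\dots,\mathbf A_k$ be independent finite families of random complex $N\times N$ matrices, all but at most one of which are permutation invariant. Let $P$ be a self-adjoint non-commutative $*$-polynomial in these families and in one further finite family. With probability at least $1-e^{-N}$, for every family $\mathbf D$ of diagonal matrices,
\[
d_K\big(\mu_{P(\mathbf A_1,\dots,\mathbf A_k,\mathbf D)},\ \mu_{P(\mathbf a_1,\dots,\mathbf a_k,\mathbf D)}\big)\le C\eps .
\]
The constant $C$ depends only on $k$, the degree of $P$ and its number of monomials.
\end{theorem}

For $I\subset[N]$, let $M[\cdot,I]$ and $M[I,\cdot]$ be the submatrices formed by the columns and by the rows of $M$ indexed by $I$.

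\begin{corollary}\label{cor:rank}
Let $A,B$ be deterministic complex $N\times N$ matrices, let $U$ be a uniform permutation matrix, and set
\[
\mathfrak r=\min_{I\subset[N]}\Big(\rk A[\cdot,I]+\rk\,(UB)[I^c,\cdot]\Big).
\]
With probability at least $1-e^{-N}$, every invertible diagonal matrix $g$ satisfies
\[
\mathfrak r-CN\eps\le\rk(AgUB)\le\mathfrak r,
\]
where $C$ is an absolute constant.
\end{corollary}

For example, let $A$ and $B$ be incidence matrices between vertices and half-edges, completed by zeros. Then $AgUB$ is the weighted biadjacency matrix of a bipartite configuration model with $N$ edges, and $\mathfrak r$ is its matching number. In contrast with \cite{CEGHR}, our field is $\C$, but the degrees are arbitrary and the nonzero weights may depend on the graph.

\begin{proposition}\label{prop:lower}
Let $k=2$ and let $N$ be a multiple of $6$. Let $A_1$ be the adjacency matrix of $N/3$ disjoint triangles, and $A_2$ that of any perfect matching of $[N]$. There exist $g_1,g_2,D,Z$ for which the left-hand sides of \eqref{eq:kol} and \eqref{eq:cauchy} are at least $c/\log N$, where $c>0$ is absolute.
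\end{proposition}

A uniform perfect matching is permutation invariant, so Theorem \ref{thm:sum} is optimal up to the factor $\log\log N$.

The proof of Theorem \ref{thm:sum} has three ingredients. First, the number of positive eigenvalues of a sum does not change if we rescale it by a diagonal congruence, or if we move a diagonal matrix from one summand to another. We call these operations changes of gauge. We show that there is always a gauge in which the free model, written in terms of Cayley transforms, has little spectral mass near the point where eigenvalues are counted. In this gauge the count can be smoothed. Kwan and Wigderson \cite{KW} used diagonal scaling in a similar spirit to bound the inertia of weighted graphs.

This gauge depends on the permutations and ranges over a non-compact set, so that it could a priori undo their randomness. The second ingredient is that the Cayley transforms of a matrix in all possible gauges can be approximated by only $e^{O(N)}$ matrices at any fixed precision, whatever the matrix is.

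The third ingredient is a large deviation bound for fixed contractions. An error $b$ in the smoothed count, for $b$ at least a large multiple of $N\eps$, requires of order $b$ events of conditional probability $N^{-1/9}$ each. This is unlikely enough for a union bound over all gauges.

\section{A scattering description of the amalgamated free sum}

Everything in Sections 3 and 4 is deterministic. From now on, $C$ denotes a constant that depends only on $k$ and $d$ unless stated otherwise, and that may change from line to line.

\subsection{Ports and junctions}

We call an operator $X$ \emph{accretive} if $\Re X\ge\alpha$ for some $\alpha>0$. Logarithms are always principal. Along a smooth path of accretive matrices over $\C$ or $\mathcal L$,
\begin{equation}\label{eq:dlog}
\frac{\mathrm d}{\mathrm dt}\Tr\log X_t=\Tr\big(X_t^{-1}\dot X_t\big).
\end{equation}
The Cayley transform $\cay(X)=(1-X)(1+X)^{-1}$ is an involution which exchanges accretive operators and operators of norm less than $1$.

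We use the language of scattering on graphs, as in \cite{KS}. The elements of $V$ are \emph{ports}, and the sets $[k]\times\{i\}$ are \emph{junctions}. An operator $T$ on $(\C^d)^V$ has blocks $T_{pq}$ of size $d$. We write $\Delta T=\bigoplus_pT_{pp}$, and we call $T$ \emph{port-diagonal} if $T=\Delta T$. For $e\subset V$, the restriction of $T$ to $e\times e$ is denoted by $T_e$ and is extended by zero when needed; we write $T_p=T_{pp}$. Let $J:(\C^d)^N\to(\C^d)^V$ be the isometry $J\psi=k^{-1/2}(\psi,\dots,\psi)$, and set
\[
\Pi=JJ^*,\qquad W=2\Pi-1,\qquad u=u_1\oplus\dots\oplus u_k.
\]
The unitary $W$ is block diagonal along the junctions, and $u$ commutes with port-diagonal matrices. For a matrix $S$ on $(\C^d)^V$ we always write $s=uSu^*$. When $\|S\|\,\|T\|<1$, we define
\[
\Lambda_S(T)=\Tr\log(1-TS),\qquad R_S(T)=S(1-TS)^{-1},
\]
and similarly for $s$. If $\|S\|,\|S'\|\le1$ and $\|T\|,\|T'\|\le1-\kappa$, then \eqref{eq:dlog} gives
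\begin{equation}\label{eq:lip}
|\Lambda_S(T)-\Lambda_{S'}(T')|\le\kappa^{-1}\big(\|S-S'\|_1+\|T-T'\|_1\big),
\end{equation}
and the same bound holds for $|\Lambda_s(T)-\Lambda_{s'}(T')|$.

Let $X=X_1\oplus\dots\oplus X_k$, where the $X_\ell\in\M$ are accretive. Our goal is to bound the imaginary part of
\[
\mathcal E(X):=\Tr\log\sum_\ell X_\ell-\Tr\log\sum_\ell u_\ell X_\ell u_\ell^*.
\]
A \emph{gauge} $\gamma$ consists of a positive definite $v\in\D$ and of Hermitian $y_1,\dots,y_k\in\D$ with $\sum_\ell y_\ell=0$. We write $y=\bigoplus_\ell y_\ell$, we let $v$ act on each of the $k$ summands, and we set
\[
X^\gamma=v^{-1/2}(X+\ii y)v^{-1/2}.
\]

\begin{lemma}\label{lem:scatter}
For every gauge $\gamma$, the matrix $S=\cay(X^\gamma)$ satisfies $\mathcal E(X)=\Lambda_S(W)-\Lambda_s(W)$.
\end{lemma}

\begin{proof}
A change of gauge multiplies both sums in $\mathcal E(X)$ by $v^{-1/2}$ on each side. By \eqref{eq:dlog}, applied with $v^{-t/2}$ for $0\le t\le1$, both terms change by $-\Tr\log v$. We may thus assume that $X^\gamma=X$. We have
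\begin{equation}\label{eq:K}
1-W\cay(X)=2K_X(1+X)^{-1},\qquad K_X:=1-\Pi+\Pi X.
\end{equation}
Since $K_XJ=J(J^*XJ)$, along a path we have $\Tr(K_X^{-1}\dot K_X)=\Tr\big((J^*XJ)^{-1}J^*\dot XJ\big)$. Integrating along the segment from $1$ to $X$ gives
\[
\Lambda_{\cay(X)}(W)=\Tr\log(J^*XJ)-\Tr\log\frac{1+X}2 .
\]
The same identity holds for $uXu^*$, with the same last term. It remains to subtract, using $J^*XJ=\frac1k\sum_\ell X_\ell$.
\end{proof}

The next lemma is the usual rule for closing some of the ports of a network.

\begin{lemma}\label{lem:reduce}
Let $\|S\|\le1$, $e\subset V$ and $T=T_{e^c}+T_e$ with $\|T\|<1$. The matrix $S^e:=R_S(T_{e^c})_e$ satisfies $\|S^e\|\le\|S\|$, and
\[
R_S(T)_e=S^e(1-T_eS^e)^{-1},\qquad \Lambda_S(T)=\Lambda_S(T_{e^c})+\Tr\log(1-T_eS^e).
\]
\end{lemma}

\begin{proof}
Let $f$ be supported on $e$, and let $\phi=(1-T_{e^c}S)^{-1}f$. Then
\begin{equation}\label{eq:phi}
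\phi_e=f,\qquad \phi_{e^c}=T_{e^c}(S\phi)_{e^c},\qquad (S\phi)_e=S^ef.
\end{equation}
Hence $\|S^ef\|^2+\|(S\phi)_{e^c}\|^2\le\|S\|^2\big(\|f\|^2+\|(S\phi)_{e^c}\|^2\big)$, which proves the norm bound. The resolvent identity gives $R_S(T)_e=S^e+S^eT_eR_S(T)_e$, whence the first formula. The second follows from the first by differentiating along $T_{e^c}+tT_e$.
\end{proof}

For a port-diagonal $\Theta$ with $\|\Theta\|<1$, let $\Phi_S(\Theta)=\bigoplus_pS^{\{p\}}$, where the lemma is applied with $T=\Theta$. The map $\Phi_S$ is holomorphic, $\|\Phi_S(\Theta)\|\le\|S\|$, and
\begin{equation}\label{eq:diagR}
\Delta R_S(\Theta)=\Phi_S(\Theta)\big(1-\Theta\,\Phi_S(\Theta)\big)^{-1}.
\end{equation}

\subsection{Subordination}

The following proposition is a form of operator-valued subordination \cite{BMS}. Its proof uses a factorization of Ihara--Bass type; see \cite{WF} for the relation of such formulas to the Bethe free energy.

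\begin{proposition}\label{prop:cavity}
For $\|S\|\le1$ and $|\zeta|<1$, there are port-diagonal matrices $\sigma$ and $\Theta$, continuous in $(S,\zeta)$ and holomorphic in $\zeta$, such that $\|\sigma\|\le\|S\|$, $\|\Theta\|\le|\zeta|$, and
\[
\sigma=\Phi_S(\Theta),\qquad\Theta=\zeta\,\Phi_W(\zeta\sigma).
\]
Set $\rho=\Delta R_S(\Theta)=\sigma(1-\Theta\sigma)^{-1}$ and $E=\zeta W-\Theta$. Then
\begin{equation}\label{eq:Erho}
1-E\rho=(1-\zeta W\sigma)(1-\Theta\sigma)^{-1},
\end{equation}
and the matrix $Y=(1-E\rho)^{-1}E$ satisfies $\Delta Y=0$. Moreover,
\begin{align}
\tau\big((1-\zeta Ws)^{-1}\big)&=(1-\zeta W\sigma)^{-1},\label{eq:sub}\\
\Lambda_s(\zeta W)&=\Lambda_S(\Theta)+\sum_{e\ \mathrm{junction}}\beta_e,\label{eq:bethe}
\end{align}
where $\beta_e=\Tr\log(1-\zeta W_e\sigma_e)-\Tr\log(1-\Theta_e\sigma_e)$.
\end{proposition}

\begin{proof}
Let $\Theta^{(0)}=0$ and $\Theta^{(n+1)}=\zeta\Phi_W(\zeta\Phi_S(\Theta^{(n)}))$. These functions of $\zeta$ are holomorphic and have norm at most $|\zeta|$. By induction, $\Theta^{(n+1)}-\Theta^{(n)}$ vanishes to order at least $n+1$ at $\zeta=0$. By the Schwarz lemma, its norm is at most $2|\zeta|^{n+1}$. The sequence therefore converges, uniformly in $S$ and locally uniformly in $\zeta$, and its limit gives the required solution.

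Identity \eqref{eq:Erho} follows from the formula for $\rho$. Let $Q=\zeta R_W(\zeta\sigma)=(1-\zeta W\sigma)^{-1}\zeta W$. Since $(1-\zeta W\sigma)^{-1}=1+Q\sigma$, we obtain
\[
Y=(1-\Theta\sigma)\big(Q(1-\sigma\Theta)-\Theta\big).
\]
Equation \eqref{eq:diagR}, applied to $W$, gives $\Delta Q=\Theta(1-\sigma\Theta)^{-1}$. Thus $\Delta Y=0$.

Set $x=u(R_S(\Theta)-\rho)u^*$, so that $R_s(\Theta)=\rho+x$. Then
\[
1-\zeta Ws=(1-E\rho)(1-Yx)(1-\Theta s),\qquad (1-\Theta s)^{-1}=(1-\Theta\sigma)^{-1}+\Theta x.
\]
For $m\ge0$, the entries of $x(Yx)^m$ are combinations of words $u_{p_0}u_{q_0}^{-1}\cdots u_{p_m}u_{q_m}^{-1}$ with $p_j\ne q_j$ and, because $\Delta Y=0$, with $q_j\ne p_{j+1}$. Hence $\tau(x(Yx)^m)=0$.

For small $\zeta$, expanding $(1-Yx)^{-1}$ now gives \eqref{eq:sub}. For small $\zeta$ the three factors above are also close to $1$, so that their values of $\Tr\log$ add up, by \eqref{eq:dlog}. These values are $\sum_e\beta_e$, $0$ and $\Lambda_S(\Theta)$, which gives \eqref{eq:bethe}. Both identities extend to $|\zeta|<1$ by analytic continuation.
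\end{proof}

\section{Changes of gauge}

\subsection{Existence of a good gauge}

The trivial bound on $(1-rWs)^{-1}$ is $(1-r)^{-1}$. In a suitable gauge, its expectation is bounded independently of $r$ and of $X$.

\begin{proposition}\label{prop:gauge}
Let $X=X_1\oplus\dots\oplus X_k$ be accretive and let $0<r<1$. There is a gauge $\gamma$ such that $S=\cay(X^\gamma)$ satisfies
\[
\big\|\tau\big((1-rWs)^{-1}\big)\big\|\le(k+3)^2.
\]
\end{proposition}

\begin{proof}
Let $\Re X\ge\alpha>0$, and consider the compact convex set
\[
\mathcal C=\{m\in M_d(\C):\ \Re m\ge\alpha,\ \|m\|\le\|X\|^2/\alpha\}.
\]
Given a gauge $\gamma$, let $\sigma,\Theta$ be given by Proposition \ref{prop:cavity} for $S=\cay(X^\gamma)$ and $\zeta=r$. Since $\|\sigma\|<1$, we may define the port-diagonal matrices
\[
\hat m=\cay(\sigma),\qquad m^\gamma=v^{1/2}\hat m\,v^{1/2}-\ii y.
\]
They depend continuously on $\gamma$.

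We claim that $m^\gamma_p\in\mathcal C$ for every port $p$. Take $\phi$ as in \eqref{eq:phi}, with $e=\{p\}$ and $T=\Theta$. Write $\phi=(1+X^\gamma)\psi$, so that $S\phi=(1-X^\gamma)\psi$. At $p$ we find
\[
2\psi_p=(1+\sigma_p)f,\qquad 2(X^\gamma\psi)_p=(1-\sigma_p)f.
\]
Thus $\psi_p$ ranges over $\C^d$ as $f$ does, and $(X^\gamma\psi)_p=\hat m_p\psi_p$. For $q\ne p$ we have $\|\phi_q\|\le\|(S\phi)_q\|$, which means that $\Re\langle(X^\gamma\psi)_q,\psi_q\rangle\le0$. In terms of $\xi=v^{-1/2}\psi$, these facts read
\[
(X\xi)_p=m_p^\gamma\xi_p,\qquad \Re\langle(X\xi)_q,\xi_q\rangle\le0\quad(q\ne p).
\]
Summing over the ports gives $\alpha\|\xi\|^2\le\Re\langle m_p^\gamma\xi_p,\xi_p\rangle\le\|X\|\,\|\xi\|\,\|\xi_p\|$. Hence $\Re m_p^\gamma\ge\alpha$ and $\|m^\gamma_p\xi_p\|\le\|X\|\,\|\xi\|\le\alpha^{-1}\|X\|^2\|\xi_p\|$, as claimed.

Conversely, we associate a gauge $\Gamma(m)$ to each $m\in\mathcal C^V$. For $i\in[N]$, set
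\[
M=\frac1k\sum_\ell m_{(\ell,i)},\quad Q=(\Re M)^{-1/2}(\Im M)(\Re M)^{-1/2},\quad L=(1+Q^2)^{1/4}(\Re M)^{1/2},
\]
and define $v_i=L^*L$ and $y_{(\ell,i)}=\Im M-\Im m_{(\ell,i)}$. We have $M=L^*(1+\ii Q)(1+Q^2)^{-1/2}L$, and $Lv_i^{-1/2}$ is unitary. Therefore $U_i:=v_i^{-1/2}Mv_i^{-1/2}$ is unitary.

By Brouwer's theorem, the continuous map $m\mapsto m^{\Gamma(m)}$ of $\mathcal C^V$ to itself has a fixed point $m$. Take $\gamma=\Gamma(m)$, so that $\hat m=v^{-1/2}(m+\ii y)v^{-1/2}$. Then $J^*\hat mJ=U:=\bigoplus_iU_i$. For $p=(\ell,i)$ we have $\Im\hat m_p=\Im U_i$ and $0\le\Re\hat m_p\le k\Re U_i$, so $\|\hat m\|\le k+1$. With the notation of \eqref{eq:K},
\[
K_{\hat m}^{-1}=1-\Pi+JU^{-1}J^*\big(1-\hat m(1-\Pi)\big)
\]
has norm at most $k+3$. Since $\sigma=\cay(\hat m)$, equation \eqref{eq:K} gives $\|(1-W\sigma)^{-1}\|\le(k+2)(k+3)/2$. Finally,
\[
(1-W\sigma)(1-rW\sigma)^{-1}=1-(1-r)W\sigma(1-rW\sigma)^{-1}
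\]
has norm at most $2$, and we conclude by \eqref{eq:sub}.
\end{proof}

In this gauge, $W$ can be replaced by a strict contraction at a small cost.

\begin{corollary}\label{cor:smooth}
Let $0<\theta<1$ and $\zeta_\pm=e^{\pm\ii\theta}\cos\theta$. For every accretive $X=X_1\oplus\dots\oplus X_k$ there is a gauge $\gamma$ such that, with $S=\cay(X^\gamma)$,
\[
|\Im\mathcal E(X)|\le\max_\pm\big|\Im\Lambda_S(\zeta_\pm W)-\Im\Lambda_s(\zeta_\pm W)\big|+CN\sqrt\theta .
\]
\end{corollary}

\begin{proof}
Take the gauge of Proposition \ref{prop:gauge} with $r=1-\theta$, and write $\tr=\Tr/(kdN)$. If $\|K\|<1$, the function $\lambda\mapsto\Re\tr\big((1+\bar\lambda K)(1-\bar\lambda K)^{-1}\big)$ is a probability density with respect to the uniform law on the unit circle. Its $m$-th moment is $\tr K^m$ for $m\ge0$. Let $\nu$ and $\tilde\nu$ be the measures obtained for $K=WS$ and $K=Ws$. For $|\zeta|\le1$,
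\[
f(\zeta):=\frac{\Im\Lambda_S(\zeta W)}{kdN}=\int\arg(1-\zeta\lambda)\,\mathrm d\nu(\lambda),
\]
and we define $\tilde f$ in the same way from $s$ and $\tilde\nu$. The first part of Lemma \ref{lem:arg} gives
\[
f(\zeta_+)-\theta\le f(1)\le f(\zeta_-)+\theta.
\]
By the choice of the gauge,
\[
\int\frac{\theta}{|1-r\lambda|^2}\,\mathrm d\tilde\nu\le\int\frac{1-r^2}{|1-r\lambda|^2}\,\mathrm d\tilde\nu=2\Re\tr(1-rWs)^{-1}-1\le2(k+3)^2.
\]
The second part of Lemma \ref{lem:arg} and the Cauchy--Schwarz inequality then give $|\tilde f(\zeta_\pm)-\tilde f(1)|\le C\sqrt\theta$. The result follows, since $\Im\mathcal E(X)=kdN(f(1)-\tilde f(1))$ by Lemma \ref{lem:scatter}.
\end{proof}

\subsection{Metric entropy of the set of gauges}

For a Hermitian $A\in\M$, define the set of contractions
\[
\mathcal S(A)=\{\cay(Z+\ii g^*Ag):\ g,Z\in\D,\ Z\text{ accretive}\}.
\]
Note that $\mathcal S(A^\pi)=\mathcal S(A)^\pi$. The point of the next bound is that it does not depend on $A$.

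\begin{proposition}\label{prop:entropy}
For $0<\delta<1/2$, the set $\mathcal S(A)$ has a subset of cardinality at most $\delta^{-CN}$ which is $\delta\sqrt N$-dense in it for the Frobenius norm.
\end{proposition}

\begin{proof}
We apply the tensor power method for nearly orthogonal vectors (see \cite{Alon}) to Pl\"ucker vectors. For $X=Z+\ii g^*Ag$, let $\Omega_X\in\bigwedge^{dN}\C^{2dN}$ be the exterior product of the columns of $\binom{1+X}{1-X}$. These columns are a basis of the graph of $\cay(X)$.

By the Cauchy--Binet formula, the coordinates of $\Omega_X$ are fixed linear combinations of minors of $X$, of all sizes. The $i$-th blocks of $g$ and $Z$ appear only in $d$ rows and $d$ columns of $X$, and each row or column contributes at most one to the degree. Hence $\Omega_X$ is a polynomial in the $4d^2N$ real coordinates of $(g,Z)$, of degree at most $2d$ in each of them. For $m\ge1$, all the vectors $\Omega_X^{\otimes m}$ thus lie in one linear space of dimension at most
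\[
n_m=(2dm+1)^{4d^2N}.
\]

Let $S=\cay(X)$ and $S'=\cay(X')$. The graph of $S$ and its orthogonal complement have the orthonormal frames $\binom{1}{S}(1+S^*S)^{-1/2}$ and $\binom{-S^*}{1}(1+SS^*)^{-1/2}$. With $B=(1+SS^*)^{-1/2}(S'-S)(1+S'^*S')^{-1/2}$, we deduce that
\[
\frac{|\langle\Omega_X,\Omega_{X'}\rangle|^2}{\|\Omega_X\|^2\|\Omega_{X'}\|^2}=\det(1-B^*B)\le e^{-\|B\|_F^2}\le e^{-\|S-S'\|_F^2/4}.
\]

Choose $m=\lceil C_0\delta^{-3}\rceil$, with $C_0=C_0(d)$ large enough that $n_me^{-m\delta^2N/8}<1$. Suppose that $\mathcal S(A)$ contains $n_m+1$ points at mutual distances larger than $\delta\sqrt N$. The Gram matrix of the corresponding normalized vectors $\Omega_X^{\otimes m}$ is then strictly diagonally dominant. These vectors are therefore linearly independent, which is impossible. A maximal $\delta\sqrt N$-separated subset thus has at most $n_m\le\delta^{-CN}$ points, and it is $\delta\sqrt N$-dense.
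\end{proof}

\section{Proof of the main theorems}

Theorem \ref{thm:sum} is trivial for bounded $N$, so in the first two subsections we assume that $N$ is large. We set
\[
\theta=(\log N)^{-2},\qquad\kappa=1-\cos\theta\sim\tfrac12(\log N)^{-4},
\]
and we let $\pi_1,\dots,\pi_k$ be independent uniform permutations of $[N]$.

\subsection{A large deviation bound}

\begin{proposition}\label{prop:ld}
Let $K\ge1$. Let $S_1,\dots,S_k\in\M$ be deterministic contractions, let $S=\bigoplus_\ell S_\ell^{\pi_\ell}$, and let $|\zeta|=1-\kappa$. There are $C_K$ and $N_K$, depending only on $K,k,d$, such that for $N\ge N_K$,
\[
\mathbb P\Big(\big|\Im\Lambda_S(\zeta W)-\Im\Lambda_s(\zeta W)\big|>C_KN\eps\Big)\le(\log N)^{-KN}.
\]
\end{proposition}

The idea is to pass from $\Theta$ to $\zeta W$ one junction at a time, and to show that the increments of $\Lambda_S$ are close to the terms $\beta_e$ of \eqref{eq:bethe}. Each junction is slightly modified when it is inserted, so that earlier errors are not amplified. Since $\Theta$ depends on the permutations, we run the procedure from every point of a net.

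\begin{proof}
We relabel the ports $\{\ell\}\times[N]$, and the corresponding generators, by $\pi_\ell$. Then $S=\bigoplus_\ell S_\ell$ is deterministic, and the junctions $e_t=\{(\ell,\pi_\ell(t)):\ell\in[k]\}$, $t\in[N]$, are random.

We write $x\preceq x'$ if $x\le C\kappa^{-m}x'$ for a numerical exponent $m$. Finitely many such exponents occur below, and they do not depend on the parameter $\delta$. We take $\delta=\kappa^{m_0}$, where $m_0$ exceeds all of them by at least $2$. For large $N$, the relation $x\preceq\delta$ then implies $x\le\kappa/2$, the relation $x\preceq\delta^2$ implies $x\le\delta$, and $N^{-1/16}\le\delta^2$.

Suppose that $T$ and $T+E'$ have norm at most $1-\kappa/2$, and that $E'$ is supported on $e\times e$. Then $R=R_S(T)$ and $R'=R_S(T+E')$ have norm $\preceq1$, and the identity $R'=R+RE'R'$ gives
\begin{equation}\label{eq:update}
(1-E'R_e)^{-1}=1+E'R'_e,\qquad R'=R+R\,(1-E'R_e)^{-1}E'\,R.
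\end{equation}

\emph{Step 1: the exploration.} Fix a deterministic port-diagonal $T_0$ with $\|T_0\|\le1-\kappa$, and let $n=\lfloor N-N/\log N\rfloor$. We construct $T_1,\dots,T_n$ such that $T_t$ depends only on $e_1,\dots,e_t$, has norm at most $1-\kappa/2$, and differs from $T_{t-1}$ only on $e_t\times e_t$. Set
\[
F_t=\Delta\big(R_S(T_t)-R_S(T_0)\big).
\]
At step $t$, write $e=e_t$, $R=R_S(T_{t-1})$, $F=F_{t-1}$ and, for $p,q\in V$,
\[
\omega(p,q)=\|R_{pq}\|_F^2+\|(RF^*R)_{pq}\|_F^2+\sum_{j\in V}\|R_{jp}\|_F^2\|R_{qj}\|_F^2.
\]
The step is \emph{bad} if $\omega(p,q)>N^{-1/2}$ for some distinct $p,q\in e$, or if $\|F_{pp}\|_F^2>N^{-1/8}$ for some $p\in e$. Set
\[
\hat E=\zeta W_e-(T_0)_e,\qquad\hat Y=(1-\hat ER_e)^{-1}\hat E.
\]
By \eqref{eq:update}, the inverse exists and has norm $\preceq1$. The step is \emph{accepted} if it is not bad and $\|\Delta\hat Y\|\le\delta$. If it is not accepted, we put $T_t=T_{t-1}$. If it is accepted, we put
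\[
Y'=\hat Y-\Delta\hat Y,\qquad E'=(1+Y'R_e)^{-1}Y',\qquad T_t=T_{t-1}+E'.
\]
To justify this, note that $1+\hat YR_e$ has the inverse $1-\hat ER_e$, of norm $\preceq1$, and that $\hat E=(1+\hat YR_e)^{-1}\hat Y$. As $\|Y'-\hat Y\|\le\delta$, the matrix $E'$ is well defined and
\begin{equation}\label{eq:close}
\|(T_t)_e-\zeta W_e\|=\|E'-\hat E\|\preceq\delta .
\end{equation}
In particular $\|T_t\|\le1-\kappa/2$. We have $(1-E'R_e)^{-1}E'=Y'$, so \eqref{eq:update} gives $R_S(T_t)=R+RY'R$. Since $Y'$ has no diagonal blocks, $\|Y'\|\preceq1$, and the step is not bad,
\[
\|F_t\|_F^2-\|F\|_F^2=2\Re\sum_{p\ne q}\Tr\big(Y'_{pq}(RF^*R)_{qp}\big)+\sum_{j\in V}\Big\|\sum_{p\ne q}R_{jp}Y'_{pq}R_{qj}\Big\|_F^2\preceq N^{-1/4},
\]
where $p,q$ range over $e$. Consequently, for every outcome and every $t\le n$,
\begin{equation}\label{eq:F}
\|F_t\|_F^2\preceq N^{3/4}.
\end{equation}

\emph{Step 2: there are few bad steps.} Given $e_1,\dots,e_{t-1}$, the matrices $R$ and $F$ are fixed. The $k$ ports of $e_t$ are conditionally independent, and each is uniform on a set of at least $N/\log N$ ports. Since $\|R\|,\|F\|\preceq1$, we have $\sum_{p,q\in V}\omega(p,q)\preceq N$. By \eqref{eq:F} and Markov's inequality,
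\[
\mathbb P(\text{step $t$ is bad}\mid e_1,\dots,e_{t-1})\preceq N^{-1/2}\log^2N+N^{-1/8}\log N,
\]
so this probability is at most $N^{-1/9}$ for large $N$. By a union bound over sets of steps, the probability that at least $b$ steps are bad is at most $2^NN^{-b/9}$.

The set of port-diagonal matrices of norm at most $1-\kappa$ has a $\delta^2$-net for the operator norm with at most $(3\delta^{-2})^{2d^2kN}\le(\log N)^{CN}$ elements. Take $b=C'N\eps$, so that $N^{-b/9}=(\log N)^{-C'N/9}$, with $C'$ large in terms of $K,k,d$. With probability at least $1-(\log N)^{-KN}$, there are fewer than $b$ bad steps for every $T_0$ in the net. We now work on this event.

\emph{Step 3: comparison with the free model.} Let $\sigma,\Theta,\rho,E,Y$ be given by Proposition \ref{prop:cavity} for the realized junctions. Choose $T_0$ in the net with $\|T_0-\Theta\|\le\delta^2$, so that $\|R_S(T_0)-R_S(\Theta)\|\preceq\delta^2$. At a step that is not bad, the off-diagonal blocks of $R_e$ and the blocks of $F_e$ have norm at most $N^{-1/16}$. Hence
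\[
\|R_e-\rho_e\|\preceq\delta^2,\qquad\|\hat E-E_e\|\le\delta^2 .
\]
By \eqref{eq:Erho} we have $\|(1-E_e\rho_e)^{-1}\|\preceq1$, and therefore $\|\hat Y-Y_e\|\preceq\delta^2$. As $\Delta Y=0$, every step that is not bad is accepted.

At an accepted step, Lemma \ref{lem:reduce} applies to $T_{t-1}$ and to $T_t$ with the same $S^e$, and gives
\[
\Lambda_S(T_t)-\Lambda_S(T_{t-1})=\Tr\log\big(1-(T_t)_eS^e\big)-\Tr\log\big(1-(T_0)_eS^e\big).
\]
Here $S^e=R_e(1+(T_0)_eR_e)^{-1}$, while $\sigma_e=\rho_e(1+\Theta_e\rho_e)^{-1}$. The two inverses equal $1-(T_0)_eS^e$ and $1-\Theta_e\sigma_e$, so they have norm at most $2$. Thus $\|S^e-\sigma_e\|\preceq\delta^2$. By \eqref{eq:close} and \eqref{eq:lip},
\[
|\Lambda_S(T_t)-\Lambda_S(T_{t-1})-\beta_e|\preceq\delta .
\]

By \eqref{eq:lip} again, $|\Lambda_S(T_0)-\Lambda_S(\Theta)|\preceq\delta N$. Replacing the accepted blocks of $T_n$ by $\zeta W_e$ also changes $\Lambda_S$ by an amount $\preceq\delta N$. At most $b+N-n$ junctions remain. Replacing the block of one of them by $\zeta W_e$ changes $\Im\Lambda_S$ by at most $\pi kd$. This follows from Lemma \ref{lem:reduce}, because the eigenvalues of $1-T_eS^e$ have positive real part. For the same reason, $|\Im\beta_e|\le\pi kd$. Summing these estimates and using \eqref{eq:bethe}, we obtain
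\[
\big|\Im\Lambda_S(\zeta W)-\Im\Lambda_s(\zeta W)\big|\le\kappa N+2\pi kd\,(b+N-n)\le C_KN\eps.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:sum}}

We first show that, with probability at least $1-e^{-N}$, for all $g_\ell\in\D$ and all accretive $Z'\in\D$,
\begin{equation}\label{eq:core}
\Big|\Im\Tr\log\Big(Z'+\ii\sum_\ell g_\ell^*A_\ell g_\ell\Big)-\Im\Tr\log\Big(Z'+\ii\sum_\ell g_\ell^*a_\ell g_\ell\Big)\Big|\le CN\eps .
\end{equation}
This property of $(A_1,\dots,A_k)$ defines a closed set, which is invariant under a common permutation of the $k$ matrices. Say that $A_2,\dots,A_k$ are permutation invariant, and take the $\pi_\ell$ independent of the matrices. Then $(A_\ell^{\pi_1})_\ell$ and $(A_\ell^{\pi_\ell})_\ell$ have the same law. By conditioning, it suffices to prove \eqref{eq:core} for the matrices $A_\ell^{\pi_\ell}$, with $A_1,\dots,A_k$ deterministic.

Let $\mathcal N_\ell\subset\mathcal S(A_\ell)$ be given by Proposition \ref{prop:entropy} with $\delta=\kappa^2$. The product of these deterministic sets has at most $(\log N)^{CN}$ elements. We apply Proposition \ref{prop:ld} with $K$ large enough and take a union bound. With probability at least $1-e^{-N}$,
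\begin{equation}\label{eq:allS}
\max_\pm\big|\Im\Lambda_S(\zeta_\pm W)-\Im\Lambda_s(\zeta_\pm W)\big|\le CN\eps
\end{equation}
for all $S=\bigoplus_\ell S_\ell^{\pi_\ell}$ with $S_\ell\in\mathcal N_\ell$. An error of $\kappa^2\sqrt N$ in Frobenius norm is at most $C\kappa^2N$ in trace norm. By \eqref{eq:lip}, the bound \eqref{eq:allS} therefore extends, with a larger constant, to all $S\in\bigoplus_\ell\mathcal S(A_\ell^{\pi_\ell})$.

Given $Z'$ and the $g_\ell$, set $X_\ell=Z'/k+\ii g_\ell^*A_\ell^{\pi_\ell}g_\ell$. The left-hand side of \eqref{eq:core} is $|\Im\mathcal E(X)|$. For every gauge $\gamma$, the matrix $\cay(X^\gamma)$ belongs to $\bigoplus_\ell\mathcal S(A_\ell^{\pi_\ell})$. Since $\sqrt\theta=1/\log N$, Corollary \ref{cor:smooth} and \eqref{eq:allS} prove \eqref{eq:core}.

To obtain \eqref{eq:kol}, let $x\in\mathbb R$ be an atom of neither $\mu_H$ nor $\mu_h$, and take $Z'=t+\ii(D-x)$ with $t>0$. As $t\to0$,
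\[
\frac1{dN}\Im\Tr\log\big(t+\ii(H-x)\big)=\int\arctan\frac{\lambda-x}t\,\mathrm d\mu_H(\lambda)\longrightarrow\frac\pi2-\pi\,\mu_H((-\infty,x]),
\]
and likewise for $h$. Such points $x$ are dense and distribution functions are right-continuous, so \eqref{eq:kol} follows.

To obtain \eqref{eq:cauchy}, let $M\in\D$ with $\|M\|\le1$. The matrix $Z'=\ii(D-Z)+w\,\eta^{1/2}M\eta^{1/2}$ is accretive for $|w|<1$. The difference $\varphi(w)$ of the two traces in \eqref{eq:core} is then holomorphic in the unit disc, and $|\Im\varphi|\le CN\eps$. Hence $|\varphi'(0)|\le2CN\eps$. On the other hand, \eqref{eq:dlog} gives
\[
\varphi'(0)=\ii\Tr\big(M\eta^{1/2}(G_H(Z)-G_h(Z))\eta^{1/2}\big).
\]
Taking the supremum over $M$ concludes the proof.\qed

\subsection{Proof of Theorem \ref{thm:poly} and Corollary \ref{cor:rank}}

We use the standard properties of the von Neumann dimension \cite[Chapter 1]{LuckBook}. They imply Sylvester's law of inertia for matrices over $\mathcal L$: if $x$ is self-adjoint and $g$ is invertible, then $\Tr\sgn(g^*xg)=\Tr\sgn x$. Indeed, the trace of the positive spectral projection of $x$ is the largest dimension of a closed submodule on which the form $x$ is positive definite, and $g$ preserves dimensions.

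\begin{proof}[Proof of Theorem \ref{thm:poly}]
We use a self-adjoint linearization, as in \cite{And,BMS}. A monomial $x_1\cdots x_m$ is the upper right entry of the inverse of the bidiagonal matrix of size $m+1$ with diagonal entries $1$ and superdiagonal entries $-x_1,\dots,-x_m$. Taking a direct sum over the monomials, we write $P/2=\mathsf vT^{-1}\mathsf w$. Here $\mathsf v$ is a scalar row, $\mathsf w$ is a scalar column, and $T$ is unitriangular and affine in the variables and their adjoints. For $x\in\mathbb R$, let
\[
L_x=\begin{pmatrix}-x&\mathsf v&\mathsf w^*\\ \mathsf v^*&0&-T^*\\ \mathsf w&-T&0\end{pmatrix}.
\]
The lower right $2\times2$ block is invertible and unitarily equivalent to its opposite, and its Schur complement is $P-x$. By Sylvester's law,
\[
\Tr\sgn L_x=\Tr\sgn(P-x),
\]
whether we evaluate at $(\mathbf A,\mathbf D)$ or at $(\mathbf a,\mathbf D)$.

Let $d$ now be the size of $L_x$. We have $L_x(\mathbf A,\mathbf D)=D+\sum_\ell\mathsf A_\ell$, where $D\in\D$ is Hermitian, and $\mathsf A_\ell\in\M$ is Hermitian and collects the entries coming from $\mathbf A_\ell$. Likewise $L_x(\mathbf a,\mathbf D)=D+\sum_\ell u_\ell\mathsf A_\ell u_\ell^*$. The matrices $\mathsf A_\ell$ do not depend on $x$ or $\mathbf D$, and they satisfy the hypotheses of Theorem \ref{thm:sum}. On the event of that theorem, the two values of $\Tr\sgn(P-x)$ thus differ by at most $CN\eps$, for all $x$ and $\mathbf D$. Outside the atoms, $\Tr\sgn(P-x)=N-2N\mu_P((-\infty,x])$, and the result follows.
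\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rank}]
Replacing $UB$ by the permutation invariant matrix $B'=UBU^*$ changes none of the ranks in the statement. The upper bound follows by splitting $g$ along $I$ and $I^c$.

Apply Theorem \ref{thm:poly} to $(AgB')^*(AgB')$ and compare the atoms at $0$. For every $g$, the rank of $AgB'$ is within $CN\eps$ of the von Neumann rank of $AwB'$, where $w=u_1^*gu_2$ is diagonal. It remains to show that this last rank is at least $\mathfrak r$ when $g$ is invertible.

By Edmonds' matroid intersection theorem \cite{Edm}, $\mathfrak r$ is the largest size of a set $I$ such that the columns of $A[\cdot,I]$ are linearly independent and so are the rows of $B'[I,\cdot]$. Fix such a set of size $\mathfrak r$, a left inverse $L$ of $A[\cdot,I]$, and a right inverse $L'$ of $B'[I,\cdot]$. Then
\[
LAwB'L'=w_I(1+Q),\qquad Q=w_I^{-1}L\,A[\cdot,I^c]\,w_{I^c}\,B'[I^c,\cdot]\,L'.
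\]
For $|\lambda|=1$, multiplying the generators $u_{(2,i)}$, $i\in I$, by $\lambda$ defines a trace-preserving automorphism of $\mathcal L$ which sends $Q$ to $\bar\lambda Q$. The dimension of $\ker(\lambda+Q)$ is therefore the same for all such $\lambda$. These eigenspaces are linearly independent, so any finite sum of their dimensions is at most $\mathfrak r$. They are thus all zero, and $w_I(1+Q)$ has rank $\mathfrak r$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}

Contracting the triangles turns the matching into a cubic multigraph on $n=N/3$ vertices. If we delete at most $n/8$ vertices, at least $9n/8$ edges remain. By the Moore bound of \cite{AHL}, a graph with at most $n$ vertices and average degree at least $9/4$ has a cycle of length $O(\log n)$; loops and double edges count as cycles here. Removing such cycles one after the other, we find at least $c'N/\log N$ vertex-disjoint cycles, with $c'>0$ absolute.

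Each of them corresponds to a cycle in $[N]$ whose edges alternate between $A_1$ and $A_2$. Let $I$ be the set of vertices of these cycles and $g$ the diagonal projection onto $I$. Every point of $I$ has exactly one $A_1$-neighbor and one $A_2$-neighbor in $I$. Take $g_1=g_2=g$ and $D=1-3g$. On $I$, the matrix $H+2$ is the adjacency matrix of the union of the cycles, so $\mu_H(\{0\})\ge c'/\log N$.

In the free model, the product of the group elements along each cycle is a nonempty reduced word, and it therefore has infinite order. Over $I$, the operator $h+2$ is thus a direct sum of copies of the adjacency operator of $\mathbb Z$, which has no eigenvector. Over $I^c$ we have $h=1$. Hence $\mu_h(\{0\})=0$, and $d_K(\mu_H,\mu_h)\ge c'/(2\log N)$.

Finally, for $Z=\ii t$ the left-hand side of \eqref{eq:cauchy} is at least $\frac tN|\Tr(G_H(\ii t)-G_h(\ii t))|$, which tends to $\mu_H(\{0\})$ as $t\to0$.\qed

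\appendix
\section{An estimate on arguments}

\begin{lemma}\label{lem:arg}
Let $0<\theta<1$, $r=1-\theta$ and $\zeta_\pm=e^{\pm\ii\theta}\cos\theta$. For $|\lambda|=1$, $\lambda\ne1$:
\begin{enumerate}
\item $\arg(1-\zeta_+\lambda)-\theta\le\arg(1-\lambda)\le\arg(1-\zeta_-\lambda)+\theta$;
\item $|\arg(1-\zeta_\pm\lambda)-\arg(1-\lambda)|\le2\pi\theta/|1-r\lambda|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function
\[
\zeta\longmapsto\arg(1-\zeta)+\arg(1-\lambda)+\frac\pi2-\arg(1-\zeta\lambda)
\]
is bounded and harmonic in the unit disc. Since $\arg(1-e^{\ii t})=(t-\pi)/2$ for $0<t<2\pi$, its boundary values are $0$ or $\pi$, except at two points. It is therefore nonnegative. We have $1-\zeta_+=-\ii e^{\ii\theta}\sin\theta$, so $\arg(1-\zeta_+)=\theta-\pi/2$. This gives the left inequality of the first part, and the right one follows by complex conjugation.

For the second part, if $|1-\lambda|\le\theta$ then $|1-r\lambda|\le2\theta$, so the right-hand side is at least $\pi$ and the bound is trivial. Otherwise $|1-r\lambda|\le2|1-\lambda|$. As $|1-\zeta_\pm|\le\theta$, the left-hand side is then at most $\arcsin(\theta/|1-\lambda|)\le\pi\theta/|1-r\lambda|$.
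\end{proof}

\end{document}
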